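# Perturbation Type Impersonation in the Fourier Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

A defense against several perturbation types can first identify the type of an attack and then call a specialized model. The Fourier magnitudes of the attacked image have been proposed as features for the first step. We ask how much these magnitudes can reveal. Consider an $n$-pixel image with arbitrary Fourier magnitudes and random phases, such as a stationary Gaussian field. We show that, with high probability, *every* $\ell_1$ perturbation of size $\epsilon$ produces *exactly* the same magnitudes as some $\ell_\infty$ perturbation of size $O(\epsilon/\sqrt n)$. This order is optimal for every image. For $\ell_2$ perturbations the corresponding size is $O(\epsilon\log n/\sqrt n)$, and the full logarithm is necessary for some spectra. For a signal in Gaussian noise, the impersonating perturbation can also be steered to attack prescribed linear models. As a consequence, there is a Gaussian task on which a two-stage defense has robust accuracy above 99.9% when it categorizes from pixels, and below 3% with every categorizer that uses only Fourier magnitudes.

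## 1 INTRODUCTION

Robustness to one type of adversarial perturbation gives little protection against another [Tramèr and Boneh, 2019]. The PROTECTOR pipeline of Maini et al. [2022] therefore keeps several specialized models and lets a perturbation classifier choose among them. Its analysis on a Gaussian task rests on two findings. Strong attacks of different types look different, and an attack that disguises its type becomes too weak to fool the selected model.

To strengthen the second effect, PROTECTOR adds a perturbation classifier that works on Fourier features. The motivation is that the Fourier magnitudes of attacked images differ visibly between $\ell_1$, $\ell_2$ and $\ell_\infty$ attacks. These differences are measured on particular attack algorithms, so they need not be forced by the threat models. This leaves two questions: *Do the Fourier magnitudes of an attacked image determine the perturbation type? Must an attack become weaker in order to forge the magnitudes of another type?*

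We answer both in the negative for standard random image models. Say that $\delta'$ *impersonates* $\delta$ at the image $x$ if $x+\delta'$ and $x+\delta$ have identical Fourier magnitudes. To reproduce the pixels of every $\ell_1$ or $\ell_2$ attack of size $\epsilon$, an $\ell_\infty$ adversary needs radius $\epsilon$. To impersonate all of them, it needs only radius $\Theta(\epsilon/\sqrt n)$ for $\ell_1$ (Theorem 1), and $\Theta(\epsilon\log n/\sqrt n)$ for $\ell_2$ in the worst case over spectra (Theorem 2). The attack being impersonated may depend arbitrarily on the image.

We then show that impersonation leaves room for a second objective. The adversary can copy the magnitudes of an $\ell_1$ attack while acting on linear models as a chosen $\ell_\infty$ attack would (Theorem 3). This removes the trade-off between the two stages of the pipeline whenever the first stage sees only magnitudes (Corollary 1).

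## 2 RELATED WORK

**Spectral features of attacks.** Yin et al. [2019] examined the spectra of corruptions and adversarial perturbations. Harder et al. [2021] and Reid et al. [2026] detect attacks from spectral features, and Maini et al. [2022] categorize them. These uses of the spectrum are empirical. We know of no earlier theorem comparing the spectra that different $\ell_p$ adversaries can produce.

**Undetectable perturbations.** Smirnov [2024] and Mendelson et al. [2024] study adversaries who nearly preserve the distribution of a Gaussian sample. We require equality of a statistic for the individual image, simultaneously for all attacks in a ball.

**Bounded functions with prescribed magnitudes.** The case $x=0$ is classical. Random signs realize given magnitudes at a loss of $\sqrt{\log n}$ in the supremum norm [Salem and Zygmund, 1954]. There is no logarithmic loss for flat magnitudes [Rudin, 1959, Spencer, 1985], or if the magnitudes need only be exceeded [de Leeuw et al., 1977]. For general $x$, one must find a point of the magnitude torus of phase retrieval [Barnett et al., 2020] that is uniformly close to $x$.

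**Kashin splittings and restricted isometries.** The infinitesimal version of our problem compares the $\ell_1$ and $\ell_2$ norms on a random subspace of half dimension. For spans of half the characters, Guédon et al. [2008] obtained distortion $O(\sqrt{\log n}\,(\log\log n)^{5/2})$, extending Talagrand [1998]. Theorem 2 shows that the nonlinear problem has a different order, $\log n$. Our proofs use Maurey's sampling argument [Pisier, 1981] and the decomposition by coefficient size of Bourgain [2014] and Haviv and Regev [2016]. Entropic descent and hierarchical compression were applied to these linear problems by Burstein et al. [2026a,b]. Lemma 3 is an argument of that kind, and we claim no novelty for it.

## 3 IMPERSONATION OF PERTURBATION TYPES

### 3.1 PROBLEM SETTING

**Images and spectra.** An image is a function $x:\mathbb Z_N^2\to\mathbb R$, with $N\ge3$ and $n=N^2$. Norms are unnormalized, and the Fourier transform is unitary:
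$$\hat x_k=n^{-1/2}\sum_t x(t)\,e^{-2\pi i(k_1t_1+k_2t_2)/N}.$$
The *spectrum* of $x$ is $(|\hat x_k|)_k$. A classifier is *spectral* if it is a function of the spectrum. Let $\Gamma$ contain one frequency from each pair $\{k,-k\}$ with $k\ne-k$. At most four frequencies satisfy $k=-k$. The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated.

**Data distribution.** A *random-phase image* has $\hat x_k=r_ke^{i\theta_k}$ for $k\in\Gamma$. The $r_k\ge0$ are arbitrary fixed numbers, and the $\theta_k$ are independent and uniform. The coefficients with $k=-k$ are arbitrary fixed reals. This is a standard texture model [Galerne et al., 2011]. Every stationary Gaussian field on $\mathbb Z_N^2$ is a mixture of such images, so our upper bounds cover it.

**Impersonation radius.** Let $\rho_p(x,\epsilon)$ be the least $\rho$ such that every $\delta$ with $\|\delta\|_p\le\epsilon$ is impersonated at $x$ by some $\delta'$ with $\|\delta'\|_\infty\le\rho$.

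Some assumption on $x$ is needed to improve on $\rho_p\le\epsilon$. Let $e_t$ denote the image with a single unit pixel at $t$. If $x=Te_0$ and $\delta=\epsilon e_0$, then Parseval's identity forces $(T+\epsilon)^2\le(T+\rho)^2+n\rho^2$. Hence $\rho_p(x,\epsilon)\to\epsilon$ as $T\to\infty$.

### 3.2 IMPERSONATION OF $\ell_1$ PERTURBATIONS

A simple impersonator reflects each coefficient of $\delta$ in the line through $\hat x_k$, setting $\hat\delta'_k=e^{2i\theta_k}\overline{\hat\delta_k}$. For a fixed $\delta$, Hoeffding's inequality gives $\|\delta'\|_\infty\le C\|\delta\|_2\sqrt{(\log n)/n}$ with high probability. Applying this linear map to the $e_t$ gives $\rho_1\le C\epsilon\sqrt{(\log n)/n}$. Our first theorem removes the logarithm.

**Theorem 1** (Impersonation of $\ell_1$ attacks). *For every random-phase image and every $\epsilon>0$, with probability at least $1-Ce^{-cn^{1/4}}$,*
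$$\frac{\epsilon}{2\sqrt n}\le\rho_1(x,\epsilon)\le\frac{C\epsilon}{\sqrt n}.$$
*The lower bound holds for every image.*

Up to a constant, this is the ratio of budgets at which Maini et al. [2022, Theorem 1] separate the two types from pixels. The theorem also applies to label prediction. On the same event, every spectral classifier that is robust at $x$ to $\ell_\infty$ radius $C\epsilon/\sqrt n$ is robust there to $\ell_1$ radius $\epsilon$.

We outline the proof. Each Fourier coefficient of $x+\delta'$ must lie on a prescribed circle. We keep a short arc of that circle and relax it to its convex hull. Averaged over the phase, the available moves contain a disc around zero, except at frequencies too weak to matter. A uniform concentration bound turns this into feasibility of the relaxed problem. Spencer's theorem then rounds the solution back to the arcs. The full proof is in Appendix B.

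### 3.3 IMPERSONATION OF $\ell_2$ PERTURBATIONS

Reflection fails on the $\ell_2$ ball, because an attack that depends on $x$ can be the reflection of a single pixel. This dependence has an unavoidable cost.

**Theorem 2** (Impersonation of $\ell_2$ attacks).

*(a) For every random-phase image and every $\epsilon>0$, with probability at least $1-e^{-\log^2n}$,*
$$\rho_2(x,\epsilon)\le C\epsilon\,\frac{\log n}{\sqrt n}.$$

*(b) For every large $N$ there are magnitudes $r_k\in\{0,1\}$ and an $\epsilon>0$ such that $\rho_2(x,\epsilon)\ge c\epsilon\log n/\sqrt n$ with probability $1-o(1)$.*

For (a), we relax the circles to discs and penalize the distance from the boundary. The dual problem involves the Fourier transforms of all vectors in the $\ell_1$ ball. We encode their level sets using one entropy budget for all scales. For (b), the attack deletes about $\log^2n$ coefficients whose phases happen to be aligned, and a Riesz product detects the deletion whatever happens to the other phases. Appendix C contains both proofs.

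## 4 IMPERSONATION WITHOUT A TRADE-OFF

To defeat a two-stage defense, the impersonator must also fool the selected model. We now let the image contain a deterministic signal, whose phases may carry the label.

**Theorem 3** (Steered impersonation). *For every $B\ge0$ there is a constant $C_B$ with the following property. Let $x=\mu+g$, where $\mu$ is fixed and $g$ is a centered stationary Gaussian field with $\mathbb E|\hat g_k|^2=\sigma_k^2$. Let $\epsilon>0$, and suppose that*
$$|\hat\mu_k|\le B\sigma_k\quad\text{and}\quad\sigma_k\ge C_B\,\epsilon/\sqrt n\qquad(k\in\Gamma).$$
*Fix an image $v$ with $\|\hat v\|_\infty\le\epsilon/\sqrt n$ and a set $W$ of at most $n$ images. With probability at least $1-e^{-\sqrt n}$, every $\delta$ with $\|\delta\|_1\le\epsilon$ has an impersonator $\delta'$ such that*
$$\|\delta'-v\|_\infty\le C_B\,\epsilon/\sqrt n,\qquad|\langle w,\delta'-v\rangle|\le C_B\,\epsilon\,\|\hat w\|_\infty\quad(w\in W).$$

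If $w$ is a unit vector with a flat spectrum, the last error is $O(\epsilon/\sqrt n)$, while $\langle w,v\rangle$ can have order $\epsilon$. A linear model with weights $w$ then responds to $\delta'$ almost exactly as it responds to $v$. Every spectral classifier responds exactly as it does to $\delta$.

**A Gaussian task.** Let $N$ be a power of two and $d=n-1$. The product of two Rudin–Shapiro sequences is an image $p$ with values $\pm1$ and $\|\hat p\|_\infty\le2$ [Rudin, 1959]. Fix $\alpha\ge10\sigma>0$, and set
$$w=\frac{p-p(0)e_0}{\sqrt d},\qquad y\sim\mathrm{Unif}\{\pm1\},\qquad x\mid y\sim\mathcal N\big(y\alpha(e_0+w),\sigma^2I\big).$$
This is the task of Maini et al. [2022] with the signs of some weak features flipped, which preserves all $\ell_p$ norms. Their specialized models become $M_{\ell_\infty}(x)=\operatorname{sgn}x(0)$ and $M_{\ell_1}(x)=\operatorname{sgn}\langle w,x\rangle$. A pipeline applies the model chosen by a perturbation classifier $C_{adv}$. Its *robust accuracy* is the probability that it is correct under every perturbation with $\|\delta\|_1\le\epsilon_1$ or $\|\delta\|_\infty\le\epsilon_\infty$.

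**Corollary 1** (No trade-off for spectral categorization). *There is an absolute constant $C_0$ such that, for $\epsilon_1=\alpha+2\sigma$, $\epsilon_\infty=C_0\alpha/\sqrt d$ and all sufficiently large $N$:*

*(a) a perturbation classifier that reads one pixel gives robust accuracy above $0.999$;*

*(b) every spectral perturbation classifier gives robust accuracy below $0.03$.*

For (b), we produce two attacks with the same spectrum, one fooling each specialized model. The perturbation classifier sends both to the same model, so one of them succeeds. Appendix D proves the theorem and the corollary.

## 5 CONCLUSION

On random-phase images, discarding the Fourier phases lets an $\ell_\infty$ adversary reproduce every $\ell_1$ attack with a budget smaller by a factor of order $\sqrt n$. For $\ell_2$ attacks the optimal guarantee is a factor of order $\sqrt n/\log n$. On the Gaussian task, the forged spectrum can accompany a successful attack on the second stage.

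These results concern classifiers that use magnitudes alone. They do not give an attack on the full PROTECTOR ensemble, which also reads pixels. We have not optimized constants or imposed a pixel range, so we make no numerical claim about benchmark budgets. The spectrum in Theorem 2(b) is sparse, and the exact order of $\rho_2$ for white noise remains open.

## A NOTATION AND TOOLS

**Setup.** For $z,z'\in\mathbb C$, write $z\cdot z'=\operatorname{Re}(\bar zz')$. Put $\eta=n^{-1/2}$. We always write $\hat x_k=r_ke^{i\theta_k}$ and $R_k=|\hat x_k+\hat\delta_k|$. In all upper bounds we rescale so that $\epsilon=1$. We set $\hat\delta'_k=\hat\delta_k$ when $k=-k$, choose $\hat\delta'_k$ for $k\in\Gamma$, and extend by conjugation. Sums over $k$ run over $\Gamma$ unless stated otherwise.

**Linear measurements.** Let $\Phi\subset\mathbb C^\Gamma$ consist of the vectors $\pm(\hat w_k/\|\hat w\|_\infty)_{k\in\Gamma}$. Here $w$ ranges over the $e_t$ and, for Theorem 3, also over the nonzero elements of $W$. Thus $\Phi=-\Phi$, $|\Phi|\le4n$, and all entries have modulus at most one. Put
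$$\mathcal F=\operatorname{conv}\Phi,\qquad\|s\|_\Phi=\max_{F\in\mathcal F}\sum_kF_k\cdot s_k.$$
For each such $w$ and every image $h$, Parseval's identity gives
$$|\langle w,h\rangle|\le\|\hat w\|_\infty\Big(2\|\hat h\|_\Phi+4\max_{k=-k}|\hat h_k|\Big).\tag{1}$$
Since $\|\hat e_t\|_\infty=\eta$, this bounds $\|h\|_\infty$ in particular.

**Standard results.** We use the minimax theorem for functions that are affine in each variable on compact convex sets. We also use the following facts. For the first three, see Boucheron et al. [2013].

1. *Hoeffding.* If $|X|\le1$, then $\log\mathbb Ee^{tX}\le t\mathbb EX+t^2/2$. For independent $X_k$ with $|X_k|\le c_k$, a deviation of $\sum X_k$ from its mean by more than $(2u\sum c_k^2)^{1/2}$ in a given direction has probability at most $e^{-u}$. An average of $m$ i.i.d. points in the unit disc is farther than $a$ from its mean with probability at most $4e^{-ma^2/4}$. For independent uniform signs $\xi_k$,
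$$\mathbb E\|(\xi_ks_k)_k\|_\Phi\le\|s\|_2\sqrt{2\log|\Phi|}.\tag{2}$$
2. *Bounded differences.* If changing the $k$th independent input changes $Z$ by at most $c_k$, then $Z\le\mathbb EZ+(u\sum c_k^2/2)^{1/2}$ with probability at least $1-e^{-u}$.
3. *Symmetrization and contraction.* For independent bounded real processes $U_k(F)$ and 1-Lipschitz functions $g_k$,
$$\mathbb E\sup_F\sum_k\big(\mathbb Eg_k(U_k(F))-g_k(U_k(F))\big)\le2\,\mathbb E\sup_F\sum_k\xi_kU_k(F).$$
4. *Rounding* [Spencer, 1985, Lovász et al., 1986]. Let $A$ be a matrix with entries in $[-1,1]$ and at most $4n$ rows and columns. For each vector $q$ with entries in $[0,1]$, there is a vector $q'$ with entries in $\{0,1\}$ such that $\|A(q-q')\|_\infty\le C\sqrt n$.

## B IMPERSONATION OF $\ell_1$ ATTACKS (THEOREM 1)

Appendix B.1 reduces impersonation to an inequality over $\mathcal F$. Appendix B.2 gives a criterion for that inequality, and Appendix B.3 verifies it. Appendix B.4 proves the lower bound.

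### B.1 RELAXATION AND ROUNDING

If $\|\delta\|_1\le1$, then $|\hat\delta_k|\le\eta$ and $|R_k-r_k|\le\eta$. For $M\ge1$, define
$$S_k=\{s\in\mathbb C:\ |\hat x_k+s|=R_k,\ |s|\le M\eta\},\qquad h_k(z)=\max_{s\in S_k}z\cdot s.$$
The set $S_k$ contains $\hat\delta_k$.

**Lemma 1.** *If $\sum_k\big(h_k(F_k)-F_k\cdot\hat v_k\big)\ge-K$ for all $F\in\mathcal F$, then there are $s_k\in S_k$ with $\|s-\hat v\|_\Phi\le K+CM$.*

*Proof.* By minimax and the symmetry of $\mathcal F$, there are $\tilde s_k\in\operatorname{conv}S_k$ with $\|\tilde s-\hat v\|_\Phi\le K$.

On the circle $|Y|=R_k$, the condition $|Y-\hat x_k|\le M\eta$ is a lower bound on $Y\cdot\hat x_k$. The point $\hat x_k+\tilde s_k$ lies in the closed disc and satisfies that bound. Take the chord through this point perpendicular to $\hat x_k$, or any chord through it if $\hat x_k=0$. Both endpoints satisfy the bound. Hence $\tilde s_k=s_k^0+q_k(s_k^1-s_k^0)$ with $s_k^0,s_k^1\in S_k$ and $q_k\in[0,1]$.

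The matrix $\big(\phi_k\cdot(s_k^1-s_k^0)\big)_{\phi\in\Phi,\,k\in\Gamma}$ has entries of modulus at most $2M\eta$. Rounding $q$ therefore changes $\tilde s$ by at most $CM\eta\sqrt n=CM$ in $\|\cdot\|_\Phi$. ∎

**Tangential moves.** Suppose $b\ge1$, $M\ge b+2$ and $r_k\ge(b^2+1)\eta$. Then $R_k\ge b^2\eta$. Consider the two moves
$$s=e^{i\theta_k}\Big(\sqrt{R_k^2-b^2\eta^2}-r_k\pm ib\eta\Big).$$
Their radial component has modulus at most $\eta+b^2\eta^2/R_k\le2\eta$. Both therefore lie in $S_k$, and
$$h_k(z)\ge b\eta\,|z\cdot ie^{i\theta_k}|-2\eta|z|.\tag{3}$$

### B.2 A UNIFORM LOWER BOUND

**Lemma 2.** *Let $0\le\lambda_k\le\eta$. Let $H_k:\mathbb C\to\mathbb R$ be independent random functions such that $H_k(0)=0$, $H_k$ is $L\lambda_k$-Lipschitz, and $\mathbb EH_k(z)\ge\lambda_k|z|/4$ for all $z$. For $u\ge0$, with probability at least $1-e^{-u}$,*
$$\sum_kH_k(F_k)\ge-C_L(1+\eta u)\qquad\text{for all }F\in\mathcal F.$$

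*Proof.* Constants in this proof may depend on $L$. Put $\Lambda=L+1$, $\kappa=1/(320\Lambda)$ and $G_k(z)=H_k(z)-\lambda_k|z|/8$. Then $G_k$ is $\Lambda\lambda_k$-Lipschitz and $\mathbb EG_k(z)\ge\lambda_k|z|/8$.

*Scales.* Let $\beta_j=2^j\eta$, and let $J$ be the least index with $\beta_J\ge1$. With $\chi(t)=\min\{1,(2-t)_+\}$, define
$$\psi_0(z)=\chi(|z|/\eta),\qquad\psi_j(z)=\chi(|z|/\beta_j)-\chi(2|z|/\beta_j)\quad(1\le j\le J).$$
These functions take values in $[0,1]$ and sum to one on the unit disc. Write $G_{jk}=\psi_jG_k$. The terms with $j=0$ have total modulus at most $2\Lambda\eta^2n=2\Lambda$.

For $j\ge1$, the function $\psi_j$ is $2/\beta_j$-Lipschitz and vanishes outside $\beta_j/2\le|z|\le2\beta_j$. Thus $|G_{jk}|\le2\Lambda\eta\beta_j$, and $G_{jk}$ is $5\Lambda\lambda_k$-Lipschitz.

*Nets.* Let $\mathcal N_j$ be the set of averages of $m_j=\lceil12j/(\kappa\beta_j)^2\rceil$ elements of $\Phi$, with repetition allowed. Since $n/m_j\le4^j$ and $\beta_j<2$,
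$$\log|\mathcal N_j|\le\log\binom{4n+m_j}{m_j}\le m_j\log\big(e(1+4^{j+1})\big)\le Cj^2/\beta_j^2.$$
Given $F\in\mathcal F$, average $m_j$ samples from a distribution on $\Phi$ with mean $F$. Each coordinate has error above $\kappa\beta_j$ with probability at most $4e^{-3j}\le4^{-j}$. So some $F^j\in\mathcal N_j$ satisfies $|F_k-F_k^j|\le\kappa\beta_j$ for all but at most $n4^{-j}$ indices.

*Concentration on the nets.* Fix $F'\in\mathcal N_j$. The variable $G_{jk}(F'_k)$ has modulus at most
$$c_k=\Lambda\lambda_k\psi_j(F'_k)|F'_k|\le2\Lambda\eta\beta_j,$$
and mean at least $c_k/(8\Lambda)$. Put $S=\sum c_k$. With probability at least $1-e^{-u'}$,
$$\sum_kG_{jk}(F'_k)\ge\frac S{8\Lambda}-\sqrt{4\Lambda\eta\beta_ju'S}\ge-C\eta\beta_ju'.$$
Take $u'=\log|\mathcal N_j|+j+u$ and use a union bound. With probability at least $1-e^{-u}$, for all $1\le j\le J$ and all $F'\in\mathcal N_j$,
$$\sum_kG_{jk}(F'_k)\ge-C(j^22^{-j}+\eta\beta_ju).\tag{4}$$

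*Passing from $F^j$ to $F$.* The exceptional indices change the sum in (4) by at most $4\Lambda\eta\beta_jn4^{-j}=4\Lambda2^{-j}$. Any other index changes it by at most $5\Lambda\kappa\lambda_k\beta_j$. That change is zero if $|F_k|<\beta_j/4$, since both terms then vanish.

We have $\sum_{j:\,\beta_j\le4|F_k|}\beta_j\le8|F_k|$ and $\sum_j\beta_j\le4$. Summing over $j$ gives
$$\sum_kG_k(F_k)\ge-40\Lambda\kappa\sum_k\lambda_k|F_k|-C(1+\eta u).$$
Since $40\Lambda\kappa=1/8$, this is the claim. ∎

### B.3 THE UPPER BOUND

Take $v=0$, $M=131$ and $\gamma=n^{-1/8}$.

**A net of attacks.** Every $\delta$ in the unit $\ell_1$ ball is the mean of a distribution on $\{\pm e_t\}$. Let $m=\lceil64\gamma^{-2}\log(8n)\rceil$. By Hoeffding's inequality, some average $\tilde\delta$ of $m$ such vectors has all its Fourier coefficients within $\gamma\eta/4$ of those of $\delta$. There are at most $(2n)^m$ possible averages. Write $\tilde R_k$ for the spectrum of $x+\tilde\delta$.

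**Three ranges of frequencies.** If $r_k<65\eta$, the whole circle is allowed in $S_k$, so $h_k(z)=R_k|z|-z\cdot\hat x_k$. For each fixed $\tilde\delta$, define $H_k$ and $\lambda_k$ as follows.

- If $r_k\ge65\eta$, let $H_k$ be the right side of (3) with $b=8$, and let $\lambda_k=\eta$. Its mean is $(16/\pi-2)\eta|z|$.
- If $\gamma\eta<r_k<65\eta$, let $\lambda_k=\min\{r_k,\eta\}$ and
$$H_k(z)=\big(\min\{\tilde R_k,r_k\}-r_k/4\big)|z|-z\cdot\hat x_k.$$
With probability at least $1/2$, the $k$th coefficient of $\tilde\delta$ has nonnegative inner product with $\hat x_k$, and then $\tilde R_k\ge r_k$. So the mean is at least $r_k|z|/4$.
- If $r_k\le\gamma\eta$, let $H_k=0$ and $\lambda_k=0$. Call this set of frequencies $T$.

These functions satisfy Lemma 2 with $L=130$. Apply it with $u=m\log(2n)+n^{1/4}\le C\sqrt n$. With probability at least $1-e^{-n^{1/4}}$, we obtain $\sum_kH_k(F_k)\ge-C$ for all $\tilde\delta$ and all $F\in\mathcal F$.

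Also $\sum_{k\in T}r_k^2\le\gamma^2$. By Hoeffding's inequality, $\|\hat x\mathbf 1_T\|_\Phi\le1$ except with probability $4ne^{-n^{1/4}/2}$.

**Combining the estimates.** Suppose both events hold. Given $\delta$, choose its approximation $\tilde\delta$. Then $h_k\ge H_k$ outside $T$, where in the middle range we use $R_k\ge\tilde R_k-r_k/4$. On $T$ we have $h_k(z)\ge-z\cdot\hat x_k$. Hence $\sum_kh_k(F_k)\ge-C$ for all $F\in\mathcal F$.

Lemma 1 gives $s_k\in S_k$ with $\|s\|_\Phi\le C$. Setting $\hat\delta'_k=s_k$ defines an impersonator, and (1) gives $\|\delta'\|_\infty\le C\eta$.

### B.4 THE LOWER BOUND

Fix any $x$ and $\epsilon$. Let $\delta=\pm\epsilon e_t$, with the sign and $t$ uniform. Since $R_k-r_k\ge\hat\delta_k\cdot e^{i\theta_k}$, averaging over the sign and then over $t$ gives
$$\mathbb E(R_k-r_k)^2\ge\tfrac12\,\mathbb E(\hat\delta_k\cdot e^{i\theta_k})^2\ge\frac{\epsilon^2}{4n}.$$
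This holds at all $n$ frequencies, with $e^{i\theta_k}=\pm1$ when $k=-k$. So some such $\delta$ moves the full spectrum by at least $\epsilon/2$ in $\ell_2$. Any impersonator has $|\hat\delta'_k|\ge|R_k-r_k|$. Therefore $\sqrt n\,\|\delta'\|_\infty\ge\|\delta'\|_2\ge\epsilon/2$. This completes the proof of Theorem 1. ∎

## C IMPERSONATION OF $\ell_2$ ATTACKS (THEOREM 2)

Let $a_k=R_k-r_k$, so that $\sum a_k^2\le1$. Put $\tau=\log n$ and
$$P_k(z)=\max_{|Y|=R_k}\big\{z\cdot(Y-\hat x_k)-\tau|Y-\hat x_k|^2\big\}.$$
In Appendices C.1–C.3 we show that, with probability at least $1-e^{-\tau^2}$,
$$\sum_kP_k(F_k)\ge-C\tau\qquad\text{for all }F\in\mathcal F\text{ and all }\|\delta\|_2\le1.\tag{5}$$
Appendix C.4 deduces part (a), and Appendix C.5 proves part (b). In this appendix the scales are $\beta_j=2^{-j}$ for $0\le j\le J=\lceil\log_2\sqrt n\rceil$.

### C.1 ENCODING THE LEVEL SETS

**Lemma 3.** *There is a fixed rule that decodes words over an alphabet of size at most $2n+1$ into pairs $(j,A)$ with $A\subset\Gamma$, and that has the following property. For every $F\in\mathcal F$ there are disjoint sets $A_1,\dots,A_J$ such that:*

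1. *$\beta_j\le|F_k|\le6\beta_j$ on $A_j$, and $|F_k|\le3\eta$ outside their union;*
2. *$(j,A_j)$ is decoded from a word of length $m_j\ge1$, where $\sum_j\beta_j^2m_j\le C\log n$.*

*Proof.* Write $F=\mathbb E_{\phi\sim\nu}\phi$ for a distribution $\nu$ on $\Phi$. Start with the uniform distribution $q$ on $\Phi$, whose mean is $F^0=0$. Run stages $j=1,\dots,J$.

In stage $j$, as long as some $k\in\Gamma$ and $\omega\in\{\pm1,\pm i\}$ satisfy $\omega\cdot(F_k-\mathbb E_q\phi_k)\ge\beta_j/2$, record $(k,\omega)$ and update
$$q(\phi)\ \leftarrow\ q(\phi)\exp\big(\tfrac12\beta_j\,\omega\cdot\phi_k\big)\big/\text{normalization}.$$
By Hoeffding's lemma, each update changes $\mathrm{KL}(\nu\|q)$ by at most $-\beta_j^2/4+\beta_j^2/8$. This divergence is nonnegative and starts at no more than $\log|\Phi|$. So every stage ends, and the numbers $n_j$ of updates satisfy $\sum_jn_j\beta_j^2\le8\log|\Phi|$.

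At the end of stage $j$, record a separator and put $F^j=\mathbb E_q\phi$. Then $|F_k-F_k^j|\le\beta_j$ for all $k$, and this also holds for $j=0$. Put $k$ in $A_j$ if $j$ is the first index with $|F_k^j|\ge2\beta_j$. The triangle inequality at stages $j$ and $j-1$ gives the bounds on $A_j$. At stage $J$ it gives the bound on the remaining indices.

The record up to the $j$th separator determines $F^1,\dots,F^j$, and hence $(j,A_j)$. Its length is $m_j=j+n_1+\dots+n_j$. Finally,
$$\sum_j\beta_j^2m_j\le\sum_jj4^{-j}+\tfrac43\sum_jn_j\beta_j^2\le C\log n.\qquad∎$$

### B.2 A SINGLE FREQUENCY

Put $b_j=\beta_j/(6\tau)$. Define a weight and a centered random function by
$$\begin{aligned}
\lambda_{jk}&=r_k,&X_{jk}(z)&=-z\cdot\hat x_k&&\text{if }r_k\le b_j,\\
\lambda_{jk}&=b_j/100,\quad&X_{jk}(z)&=\lambda_{jk}\big(|z\cdot ie^{i\theta_k}|-2|z|/\pi\big)\quad&&\text{if }r_k>b_j.
\end{aligned}$$
Neither depends on $\delta$.

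**Lemma 4.** *If $\beta_j\le|z|\le6\beta_j$, then $P_k(z)\ge\tau\lambda_{jk}^2+X_{jk}(z)-C\tau a_k^2$.*

*Proof.* We drop the indices. Suppose first that $r\le b$, and take $Y=Rz/|z|$. Then $z\cdot Y\ge6\tau Rr$ and $|Y-\hat x|^2\le a^2+4Rr$. Since $2Rr\ge r^2-a^2$,
$$P(z)\ge2\tau Rr-\tau a^2-z\cdot\hat x\ge\tau r^2-z\cdot\hat x-2\tau a^2.$$

Now suppose $r>b$, so that $\tau\lambda=\beta/600$. It suffices to show
$$P(z)\ge\lambda|z\cdot ie^{i\theta}|-\beta\lambda/4-C\tau a^2,\tag{6}$$
because $2\lambda|z|/\pi-\beta\lambda/4\ge\tau\lambda^2$.

If $|a|\le b/2$, then $R\ge b/2$. Take $Y=e^{i\theta}(\sqrt{R^2-\lambda^2}\pm i\lambda)$ with the better sign. The radial component of $Y-\hat x$ has modulus at most $|a|+\lambda^2/R\le|a|+\lambda/50$. Thus
$$P(z)\ge\lambda|z\cdot ie^{i\theta}|-6\beta(|a|+\lambda/50)-2\tau(\lambda^2+a^2).$$
The inequality $6\beta|a|\le\beta\lambda/10+90\beta a^2/\lambda$ now gives (6).

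If $|a|>b/2$, then $\lambda\le|a|$ and $\beta\le12\tau|a|$. Taking $Y=Re^{i\theta}$ gives
$$P(z)\ge-6\beta|a|-\tau a^2\ge\lambda|z|-145\tau a^2,$$
which also implies (6). ∎

### B.3 SUMMING OVER FREQUENCIES

Fix a pair $(j,A)$. Put $V=\big(\sum_{k\in A}\lambda_{jk}^2\big)^{1/2}$ and
$$Z=\sup\Big\{-\sum_{k\in A}X_{jk}(F_k):\ F\in\mathcal F,\ |F_k|\le6\beta_j\text{ for }k\in A\Big\}.$$
Each $X_{jk}(z)$ is the centered version of $g_k(\lambda_{jk}\,z\cdot\omega_k)$. Here $\omega_k$ is $-e^{i\theta_k}$ or $ie^{i\theta_k}$, and $g_k$ is the identity or the absolute value. Symmetrization, contraction and (2) give $\mathbb EZ\le CV\sqrt\tau$.

Changing $\theta_k$ changes $Z$ by at most $12\beta_j\lambda_{jk}$. So, with probability at least $1-e^{-u}$, we have $Z\le CV(\sqrt\tau+\beta_j\sqrt u)$. Minimizing over $V$ then gives
$$\tau V^2-Z\ge-C(1+\beta_j^2u/\tau).\tag{7}$$

For each word of length $m$ that decodes to a pair, apply (7) with $u=m\log(4n+2)+\tau^2$. The total failure probability is at most $\sum_{m\ge1}2^{-m}e^{-\tau^2}=e^{-\tau^2}$. On the complementary event, Lemmas 3 and 4 give, for every $F$ and $\delta$,
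$$\sum_{j=1}^J\sum_{k\in A_j}P_k(F_k)\ge-C\sum_{j=1}^J\big(1+\beta_j^2m_j+\beta_j^2\tau\big)-C\tau\sum_ka_k^2\ge-C\tau.$$
At the remaining frequencies, the choice $Y=R_ke^{i\theta_k}$ gives $P_k(F_k)\ge-3\eta|a_k|-\tau a_k^2$. These terms sum to at least $-3-\tau$. This proves (5).

### C.4 RELAXATION AND ROUNDING

On the product of the discs $|Y_k|\le R_k$, define
$$Q(Y)=\sum_k\big(R_k^2+r_k^2-2Y_k\cdot\hat x_k\big)=\sum_k|Y_k-\hat x_k|^2+\sum_k\big(R_k^2-|Y_k|^2\big).$$
The function $\sum_kF_k\cdot(Y_k-\hat x_k)-\tau Q(Y)$ is affine in each of $F$ and $Y$. Its maximum over $Y$ is at least $\sum_kP_k(F_k)$. By (5) and minimax, some $Y$ satisfies
$$\|Y-\hat x\|_\Phi+\tau Q(Y)\le C\tau.$$
Both terms are nonnegative. Choose $\zeta_k$ with $\zeta_k\cdot Y_k=0$ and $|\zeta_k|^2=R_k^2-|Y_k|^2$. Then $\|\zeta\|_2^2\le Q(Y)\le C$. By (2), there are signs $\xi_k$ with $\|(\xi_k\zeta_k)_k\|_\Phi\le C\sqrt\tau$.

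Set $\hat\delta'_k=Y_k+\xi_k\zeta_k-\hat x_k$. Then $|\hat x_k+\hat\delta'_k|=R_k$ and $\|\hat\delta'\|_\Phi\le C\tau$. Part (a) follows from (1). ∎

### C.5 THE LOGARITHM IS NECESSARY

**The spectrum.** Let $m=\lfloor(\log_3N)/20\rfloor$ and $M=\lfloor N^{1/4}\rfloor$. Draw $c_1,\dots,c_M$ uniformly from $\mathbb Z_N$. Draw uniform phases $\theta_{jl}$ for $1\le j\le M$ and $|l|<m$. All these draws are independent.

Call row $j$ *aligned* if $\cos\theta_{jl}\ge1/2$ for every $l$. This has probability $3^{-(2m-1)}\ge N^{-1/10}$, independently across rows. With probability $1-o(1)$ there are at least $m$ aligned rows. Let $I$ index the first $m$ of them. Note that $I$ is independent of the $c_j$.

A nonzero linear form in the $c_j$ with coefficients in $\{0,\pm1,\pm2\}$ vanishes with probability at most $2/N$. So the following hold except with probability $O((M^2+3^mM)/N)=o(1)$:

1. The $2M$ elements $\pm c_j$ are distinct.
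2. A sum $\sum_{j\in I}s_jc_j$ with $s_j\in\{0,\pm1\}$ equals $0$ or some $\pm c_{j'}$, $j'\le M$, only when the equality is a formal identity.

By averaging, fix $c_1,\dots,c_M$ satisfying property 1 such that, with probability $1-o(1)$ over the phases, $I$ exists and property 2 holds. Set $\hat x_{(c_j,l)}=e^{i\theta_{jl}}$, put the conjugate values at the opposite frequencies, and set all other coefficients to zero. This is a random-phase image.

**The attack.** Let $\delta$ delete the coefficients at $\pm(c_j,l)$ for $j\in I$. Then $\|\delta\|_2^2=2m(2m-1)$, so $\delta$ is admissible for $\epsilon=2m$. Define
$$f(t)=\prod_{j\in I}\Big(1+\cos\frac{2\pi c_jt_1}N\Big)\ \sum_{|l|<m}\Big(1-\frac{|l|}m\Big)e^{2\pi ilt_2/N}.$$
This is a Riesz product times a Fejér kernel, so $f\ge0$. By property 2 its mean is one, and thus $\|f\|_1=n$. The same property shows that $\hat f_{(c_j,l)}$ equals $\tfrac12\sqrt n\,(1-|l|/m)$ for $j\in I$ and vanishes for $j\notin I$. Alignment gives $\langle f,x\rangle\ge\sqrt n\,m^2/2$.

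If $\delta'$ impersonates $\delta$, then the transform of $x+\delta'$ is supported on the frequencies $\pm(c_j,l)$ with $j\notin I$. Hence $\langle f,x+\delta'\rangle=0$, and
$$\|\delta'\|_\infty\ge\frac{\langle f,x\rangle}{\|f\|_1}\ge\frac{m^2}{2\sqrt n}=\frac{m\epsilon}{4\sqrt n}\ge c\epsilon\,\frac{\log n}{\sqrt n}.$$
This proves part (b). ∎

## D STEERED IMPERSONATION (THEOREM 3 AND COROLLARY 1)

### D.1 PROOF OF THEOREM 3

Put $b=32(B+2)$ and $M=b+2$, and take $C_B\ge4(b^2+1)$. With $S_k$ and $h_k$ as in Appendix B.1, define
$$H_k(z)=b\eta\,|z\cdot ie^{i\theta_k}|\,\mathbf 1\{r_k\ge(b^2+1)\eta\}-3\eta|z|.$$
For every admissible $\delta$, we have $h_k(z)-z\cdot\hat v_k\ge H_k(z)$. When the indicator is one, this follows from (3). Otherwise it follows from $\hat\delta_k\in S_k$.

The $\hat g_k$, $k\in\Gamma$, are independent circular complex Gaussians. So the $H_k$ are independent. They are $(b+3)\eta$-Lipschitz and do not depend on $\delta$.

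To bound their means, let $|z|=1$. The variable $z\cdot i\hat x_k$ is normal with variance $\sigma_k^2/2$, so its modulus is below $\sigma_k/4$ with probability at most $1/(2\sqrt\pi)$. Also $r_k>(B+2)\sigma_k$ with probability at most $e^{-4}$. With probability at least $1/2$ neither event occurs, and then
$$r_k\ge\sigma_k/4\ge(b^2+1)\eta,\qquad|z\cdot ie^{i\theta_k}|\ge\frac1{4(B+2)}.$$
By homogeneity, $\mathbb EH_k(z)\ge\eta|z|$ for all $z$.

Apply Lemma 2 with $\lambda_k=\eta$ and $u=\sqrt n$, and then Lemma 1. With probability at least $1-e^{-\sqrt n}$, every admissible $\delta$ has an impersonator for which $\|\hat\delta'-\hat v\|_\Phi$ is bounded by a constant depending only on $B$. After enlarging $C_B$, both conclusions follow from (1). ∎

### D.2 PROOF OF COROLLARY 1

The vector $w$ has unit length, $\|w\|_\infty=d^{-1/2}$, and $\|\hat w\|_\infty\le3/\sqrt n$ for large $N$. Both $yx(0)$ and $y\langle w,x\rangle$ have law $\mathcal N(\alpha,\sigma^2)$.

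**Spectral categorization.** Condition on $y$. Apply Theorem 3 with
$$\mu=y\alpha(e_0+w),\qquad B=1,\qquad\epsilon=6\alpha,\qquad v=-2y\alpha w,\qquad W=\{w\}.$$
Its hypotheses hold for large $N$, since $\sigma_k=\sigma$ and $\|\hat\mu\|_\infty\le4\alpha/\sqrt n$. With probability $1-o(1)$, the attack $\delta=-y\epsilon_1e_0$ therefore has an impersonator $\delta'$ with
$$\|\delta'\|_\infty\le C_0\alpha/\sqrt d,\qquad y\langle w,\delta'\rangle\le-3\alpha/2,$$
where $C_0$ is absolute.

The attack $\delta$ fools $M_{\ell_\infty}$ when $yx(0)<\alpha+2\sigma$, which has probability above $0.977$. The attack $\delta'$ fools $M_{\ell_1}$ when $y\langle w,x\rangle<3\alpha/2$, which has probability above $1-10^{-6}$. A spectral $C_{adv}$ selects the same model for $x+\delta$ and $x+\delta'$. When all three events hold, the pipeline misclassifies one of these two inputs. This proves (b).

**Categorization from one pixel.** Let $C_{adv}$ select $M_{\ell_\infty}$ on input $x'$ exactly when $|x'(0)|>0.6\alpha$. With probability above $0.999$, we have $yx(0)>0.65\alpha$ and $y\langle w,x\rangle>\alpha/2$. Assume this holds and that $N$ is large.

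After an $\ell_\infty$ attack, $yx'(0)>0.6\alpha$, so $M_{\ell_\infty}$ is selected and is correct. After an $\ell_1$ attack, $yx'(0)>0.65\alpha-\epsilon_1\ge-0.55\alpha$, so $M_{\ell_\infty}$ is correct whenever it is selected. The model $M_{\ell_1}$ is also correct in this case, because $|\langle w,x'-x\rangle|\le\epsilon_1/\sqrt d<\alpha/2$. This proves (a). ∎
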